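# A short proof of a corrected prediction bound in the function-on-function linear model with partially observed covariate and response

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the main theorem of Crambes, Daayeb, Gannoun and Henchiri on principal components regression between reconstructed curves. The theorem is false as stated: the expected prediction error can be infinite, and the announced rate can fail even in probability. We give a short, self-contained proof of a corrected bound in probability. Besides the original moment and spectral conditions, taken uniformly over the observation intervals, we assume that these intervals are independent of the curves, that covariances and scores are estimated accurately, and that the unrecoverable parts of the curves are centered given the observed covariate. The bound implies the announced rate in probability under an explicit inequality between the exponents. This inequality is sharp when both eigenvalue sequences decay quadratically.

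**Keywords.** Functional linear model, Partially observed functional data, Functional Principal Components, Reconstruction operator, Prediction error.

## 1 Introduction

Regression on principal components is a standard method for the functional linear model, with a real response (e.g. Cai and Hall, 2006; Hall and Horowitz, 2007) or a functional one (e.g. Crambes and Mas, 2013; Imaizumi and Kato, 2018). Curves recorded on only part of their domain can first be completed by linear prediction (Kraus, 2015; Kneip and Liebl, 2020). Regression of a real response on partially observed curves is studied in Wang et al. (2022) and Crambes et al. (2023a).

Crambes et al. (2023b) complete both the covariate and the response, and their Theorem 3.1 announces a rate for the resulting prediction error. Their argument, the only one we know of, splits the error into seven terms. Six are referred to Crambes et al. (2023a). The seventh relies on Crambes and Henchiri (2019) and on the reconstruction theory of Kneip and Liebl (2020).

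Our objective is a simpler proof. **We do not prove the theorem as printed, because it is false.** We prove a corrected statement, in probability and under assumptions (B.1)-(B.3) below. Its covariate term is the square of the announced one. Its response term is larger than announced, and an example attains it.

The proof consists of two lemmas, both proved in full. The first replaces the reconstructed curves by independent ones. It is a mean square counterpart of Kneip and Liebl (2020, Theorem 4.2), and one of its steps is the argument of Davis and Kahan (1970). The second treats the regression directly in the empirical eigenbasis, which is never compared with a population basis. It adapts the change of norm argument used for complete data by Hucker and Wahl (2022, Sections 3.2 and 4.3). No result on functional regression or curve reconstruction is quoted in the proof.

Section 2 fixes the model. Section 3 gives the estimator, the assumptions and the corrected theorem. Section 4 presents the counterexamples. The proofs are gathered in Section 5.

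## 2 The centered model

Let $\mathscr T$ and $\mathscr S$ be compact intervals, and let $X$ and $Y$ be centered random elements of $\mathbb L^2(\mathscr T)$ and $\mathbb L^2(\mathscr S)$ such that
$$Y=\Theta X+\epsilon .$$
The operator $\Theta$ is Hilbert-Schmidt, and $\epsilon$ is centered and independent of $X$. The sample $(X_i,Y_i)_{i\leqslant n}$ consists of independent copies of $(X,Y)$.

We write $u\otimes v=\langle u,\cdot\rangle v$ and $\Gamma=\mathbb E(X\otimes X)$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Hilbert-Schmidt norm, and $\preceq$ the order of quadratic forms. For curves $r_1,\dots,r_n$ we set $|r|_n^2=n^{-1}\sum_i\|r_i\|^2$. The positive constants $c$ and $C$ may change from line to line.

## 3 Partially observed covariate and response: The corrected bound

### 3.1 Curve reconstruction

The curves $X_i$ and $Y_i$ are observed on random intervals $O_i^{[X]}$ and $O_i^{[Y]}$ of positive length. The *covariate fragment* $F_i$ consists of $O_i^{[X]}$ and the restriction of $X_i$ to it.

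For an interval $O\subseteq\mathscr T$, let $P$ be multiplication by $\mathbb 1_O$. Let $(\lambda_l^O,\phi_l^O)$ be the eigenpairs of $\Gamma_O=P\Gamma P$ with positive eigenvalues, in decreasing order. The extrapolated eigenfunction $\widetilde\phi_l^O=\Gamma\phi_l^O/\lambda_l^O$ agrees with $\phi_l^O$ on $O$. With $O=O^{[X]}$, the error of the optimal linear reconstruction of Kneip and Liebl (2020) is
$$Z^{[X]}=X-\sum_{l\geqslant1}\langle X,\phi_l^O\rangle\widetilde\phi_l^O .$$
It vanishes on $O$.

Let $G$ be a compact self-adjoint estimator of $\Gamma$, and let $(\widehat\lambda_l^O,\widehat\phi_l^O)$ be the leading eigenpairs of $G_O=PGP$. With $O=O_i^{[X]}$, let $\widehat\xi_{il}$ estimate the score $\langle X_i,\widehat\phi_l^O\rangle$. The reconstruction with $k=k_n$ components is
$$X_i^\star=PX_i+(I-P)\sum_{l\leqslant k}\widehat\xi_{il}\,\frac{G\widehat\phi_l^O}{\widehat\lambda_l^O}. \tag{3.1}$$
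Here and below, terms with a nonpositive denominator are omitted. We define $Z^{[Y]}$ and $Y_i^\star$ in the same way from the responses, with $j=j_n$ components.

Formula (3.1) is the plug-in estimator of the operator (3.2) in Crambes et al. (2023b). Kneip and Liebl also propose a variant aligned at the endpoints of $O$, which our upper bound does not cover.

### 3.2 Estimation and prediction

Let $(e_l)$ be an orthonormal eigenbasis of $A=n^{-1}\sum_iX_i^\star\otimes X_i^\star$, with eigenvalues $\alpha_1\geqslant\alpha_2\geqslant\cdots$. For responses $y=(y_1,\dots,y_n)$, put
$$\widehat\Theta_y=\frac1n\sum_{i=1}^n\sum_{l\leqslant k}\frac{\langle X_i^\star,e_l\rangle}{\alpha_l}\,e_l\otimes y_i .$$
The estimator of Crambes et al. (2023b) is $\widehat\Theta^\star=\widehat\Theta_{Y^\star}$. Its prediction error is
$$R_n=\mathbb E_{new}\big\|\widehat\Theta^\star X^\star_{new}-\Theta X^\star_{new}\big\|^2,$$
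where $X^\star_{new}$ is obtained by (3.1) from an independent copy of $(X,O^{[X]})$, and $\mathbb E_{new}$ integrates over that copy.

As in their theorem, the numbers $p$ and $q$ of observation points and the truncation levels satisfy
$$p\asymp n^{\eta_1},\quad q\asymp n^{\zeta_1},\quad 0<\eta_1,\zeta_1\leqslant\tfrac12,\qquad k\asymp p^{1/(a+2)},\quad j\asymp q^{1/(b+2)}, \tag{3.2}$$
where $a,b>1$ are the exponents below.

### 3.3 Assumptions

From assumptions (A.1)-(A.6) of Crambes et al. (2023b) we keep the following, with their labels.

**(A.1)** $\mathbb E\|X\|^4+\mathbb E\|Y\|^4<\infty$.

**(A.4)** For each subinterval $O$ there are constants such that, for all $l\geqslant1$,
$$c\,l^{-a}\leqslant\lambda_l^O\leqslant C\,l^{-a},\qquad \lambda_l^O-\lambda_{l+1}^O\geqslant c\,l^{-a-1},\qquad \sup_t|\widetilde\phi_l^O(t)|\leqslant C .$$

**(A.6)** The same holds for $Y$, with exponent $b$.

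We do not need their fourth moment conditions on individual scores. We add three assumptions.

**(B.1)** The pairs $(O_i^{[X]},O_i^{[Y]})$ are i.i.d. and independent of the curves. The constants in (A.4) and (A.6) are uniform over the values of these intervals.

**(B.2)** The operator $G$ and the scores are computed from the covariate fragments. With $d_i=\sum_{l\leqslant k}(\widehat\xi_{il}-\langle X_i,\widehat\phi_l^O\rangle)\widehat\phi_l^O$,
$$\|G-\Gamma\|=\mathscr O_p(1/p),\qquad |d|_n^2+\mathbb E_{new}\|d_{new}\|^2=\mathscr O_p(k/p).$$
The analogous bounds hold for the sample of responses, with $(j,q)$ in place of $(k,p)$.

**(B.3)** $\mathbb E(Z_i^{[X]}\mid F_i)=0$ and $\mathbb E(Z_i^{[Y]}\mid F_i)=0$.

Independence between intervals and curves is also the setting of Kneip and Liebl (2020).

Assumption (B.2) replaces the kernel and bandwidth conditions (A.3) and (A.5), which allow the bandwidths to decrease at an arbitrarily slow polynomial rate. It requires no sample splitting. It holds, for instance, if complete curves have positive probability, $G$ is their empirical covariance, and the scores are integrated exactly over the fragments. Indeed, then $d_i=0$ and $\|G-\Gamma\|=\mathscr O_p(n^{-1/2})=\mathscr O_p(1/p)$. For local linear smoothers it must be checked from smoothness and design conditions, which we do not do here (see Kneip and Liebl, 2020, Section 4).

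The original proof takes for granted that $X_i^\star-X_i$ and $Y_i^\star-Y_i$ tend to zero. By Lemma 5.1, this requires $Z^{[X]}=0$ and $Z^{[Y]}=0$. Assumption (B.3) is weaker, and its first half holds for every Gaussian covariate.

### 3.4 Asymptotic results

Set
$$\rho_X=\eta_1\frac{a-1}{a+2},\qquad \rho_Y=\zeta_1\frac{b-1}{b+2}.$$
Theorem 3.1 of Crambes et al. (2023b) asserts that (A.1)-(A.6) and (3.2) imply $\mathbb E R_n=\mathscr O(v_n)$, where
$$v_n=n^{-\rho_X/2}+n^{\eta_1/(a+2)-1-\rho_Y}.$$
The first term is at least $n^{-1/4}$ and the second is at most $n^{-5/6}$, so $v_n\asymp n^{-\rho_X/2}$.

**Theorem 3.1.** *Under (A.1), (A.4), (A.6), (B.1)-(B.3) and (3.2),*
$$R_n=\mathscr O_p\big(k^{1-a}+j^{1-b}\big)=\mathscr O_p\big(n^{-\rho_X}+n^{-\rho_Y}\big).$$

**Corollary 3.2.** *Under the same assumptions, $R_n=\mathscr O_p(v_n)$ whenever $\rho_Y\geqslant\rho_X/2$.*

Table 1 compares the two rates. Its last entry comes from Proposition 4.1(ii).

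Table 1: Rates under the assumptions of Theorem 3.1.

| Exponents | Bound on $R_n$ | Announced rate, in probability |
|---|---|---|
| $\rho_Y\geqslant\rho_X$ | $\mathscr O_p(n^{-\rho_X})$ | improved to $v_n^2$ |
| $\rho_X/2\leqslant\rho_Y<\rho_X$ | $\mathscr O_p(n^{-\rho_Y})$ | holds |
| $\rho_Y<\rho_X/2$ | $\mathscr O_p(n^{-\rho_Y})$ | fails in a model with $a=b=2$ |

## 4 Partially observed covariate and response: Counterexamples

In this section $a=b=2$, so that $v_n\asymp n^{-\eta_1/8}$.

**Proposition 4.1.** *Assume (3.2). Each of the following occurs in a model with completely observed covariates that satisfies (B.1) and all the moment and spectral assumptions of Crambes et al. (2023b).*

*(i) No data are missing, and $\mathbb ER_n=\infty$ for every $n$.*

*(ii) (B.2) and (B.3) hold. If $\zeta_1<\eta_1$, then $R_n\geqslant c\,n^{-\zeta_1/4}=c\,n^{-\rho_Y}$ with probability tending to one.*

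*(iii) (B.2) holds and the second half of (B.3) fails. If $\zeta_1<\eta_1$, then $R_n\to1/48$ in probability.*

*(iv) $Z^{[X]}=0$ and $Z^{[Y]}=0$. If $\zeta_1<\eta_1/6$, then $R_n/v_n\to\infty$ in probability, whatever covariance and score estimators are used.*

Part (i) explains why Theorem 3.1 is stated in probability. Part (ii) shows that its response term is attained, and part (iii) that its condition on $Z^{[Y]}$ cannot simply be dropped. Parts (i) and (iv) refute the original statement for every choice of kernels and bandwidths.

**Remark 4.2.** The faulty step behind (ii) and (iv) is at the end of the original proof. The seventh term is bounded there by the sum $o(k/n)+\mathscr O(n^{-\rho_Y})$, and the next line replaces this sum by the product of the two orders. Theorem 3.1 is consistent with the sum.

## 5 Proofs

Put $\tau=k^{-a}$. By (3.2),
$$n^{-1/2}\leqslant C/p,\qquad 1/p\asymp\tau/k^2. \tag{5.1}$$
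We use Weyl's inequality: the $l$-th largest eigenvalues of two compact self-adjoint operators differ by at most the norm of their difference. We also use that, for i.i.d. curves $U_i$,
$$\mathbb E\Big\|\frac1n\sum_iU_i\otimes U_i-\mathbb E(U\otimes U)\Big\|_{HS}^2\leqslant\frac{\mathbb E\|U\|^4}{n}. \tag{5.2}$$
Lemmas 5.1 and 5.2 assume (3.2), (A.4), and the parts of (A.1), (B.1) and (B.2) that concern the covariate.

### 5.1 The reconstruction step

With $O=O^{[X]}$, define
$$B=\sum_{l\leqslant k}\phi_l^O\otimes\widetilde\phi_l^O,\qquad U=PX+(I-P)BX .$$
This is (3.1) with the true covariance and exact scores, so the curves $U_i$ are i.i.d. Given $O$, the scores are uncorrelated. Hence (A.4) gives
$$\|B\|\leqslant C\sqrt k,\qquad \mathbb E\|U\|^4\leqslant Ck^2,\qquad \mathbb E\|X-U-Z^{[X]}\|^2\leqslant C\sum_{l>k}l^{-a}\leqslant Ck^{1-a}. \tag{5.3}$$

**Lemma 5.1.** $|X^\star-U|_n^2+\mathbb E_{new}\|X^\star_{new}-U_{new}\|^2=\mathscr O_p(\tau)$.

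*Proof.* Let $E=G-\Gamma$. By (B.2) and (5.1), it suffices to work, for large $n$, on the event $\|E\|\leqslant N\tau/k^2$ with $N$ fixed. Constants may depend on $N$.

Fix a possible interval $O$ and drop it from the eigenpairs. Let $Q_0$ and $Q$ project onto the first $k$ eigenfunctions of $\Gamma_O$ and $G_O$, and let $K=\sum_{l\leqslant k}\widehat\lambda_l^{-1}\widehat\phi_l\otimes\widehat\phi_l$. Then $G_OK=KG_O=Q$. By Weyl's inequality and (A.4),
$$\|K\|\leqslant C/\tau,\qquad \|(P-Q)G_O\|\leqslant C\tau,\qquad \widehat\lambda_k-\lambda_{k+1}\geqslant c\tau/k .$$

Let $s=\|(P-Q_0)Q\|$. The identity
$$(P-Q_0)Q=(P-Q_0)EK+\Gamma_O(P-Q_0)QK$$
gives $s\leqslant(\|E\|+\lambda_{k+1}s)/\widehat\lambda_k$, hence $s\leqslant C/k$. Also $\|Q_0(P-Q)\|=s$, since both squared norms equal one minus the smallest squared singular value of the matrix $(\langle\phi_l,\widehat\phi_m\rangle)_{l,m\leqslant k}$.

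The operator $T=(I-B)\Gamma P=\sum_{l>k}\lambda_l\,\phi_l\otimes\widetilde\phi_l$ satisfies $\|T\|\leqslant\|T\|_{HS}\leqslant C\tau\sqrt k$. Since $BGK=BQ$,
$$D:=GK-B=\big[(I-B)E+TQ\big]K-B(P-Q). \tag{5.4}$$
From $T=T(P-Q_0)$ we get $\|TQ\|\leqslant s\|T\|$, so the bracket has norm at most $C\tau/\sqrt k$. From $B=BQ_0$ we get $\|B(P-Q)\|\leqslant s\|B\|\leqslant C/\sqrt k$. Thus (5.4) yields $\|D\|\leqslant C/\sqrt k$ and $\|DG_O\|\leqslant C\tau/\sqrt k$, and therefore
$$\|D(\Gamma_O+\tau I)\|\leqslant\|DG_O\|+(\|E\|+\tau)\|D\|\leqslant C\tau/\sqrt k .$$

With $O=O_i^{[X]}$, we have $X_i^\star-U_i=(I-P)\big(DPX_i+(B+D)d_i\big)$. Consequently
$$\|X_i^\star-U_i\|^2\leqslant \frac{C\tau^2}{k}\big\|(\Gamma_O+\tau I)^{-1}PX_i\big\|^2+Ck\|d_i\|^2,$$
and likewise for the new curve. The first term no longer involves $G$. Its expectation given $O$ is
$$\frac{C\tau^2}{k}\sum_l\frac{\lambda_l}{(\lambda_l+\tau)^2}\leqslant\frac Ck\Big(k\tau+\sum_{l>k}\lambda_l\Big)\leqslant C\tau .$$
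The second term averages to $\mathscr O_p(k^2/p)=\mathscr O_p(\tau)$. Markov's inequality concludes. ∎

### 5.2 The regression step

**Lemma 5.2.** *Let $y_i=\Theta_nX_i^\star+w_i+r_i$. Here $\Theta_n$ is a Hilbert-Schmidt operator, the pairs $(F_i,w_i)$ are i.i.d. for each $n$ with $\mathbb E(w_i\mid F_i)=0$, and the curves $r_i$ are arbitrary. Then*
$$\mathbb E_{new}\|(\widehat\Theta_y-\Theta_n)X^\star_{new}\|^2=\mathscr O_p(1)\Big(\tau\|\Theta_n\|_{HS}^2+\sqrt{k\,\mathbb E\|w_1\|^4/n}+|r|_n^2\Big).$$

*Proof.* Let $\Lambda=\mathbb E_{new}(X^\star_{new}\otimes X^\star_{new})$, $\Sigma=\mathbb E(U\otimes U)$ and $\widehat\Sigma=n^{-1}\sum_iU_i\otimes U_i$. By (5.1)-(5.3), $\|\widehat\Sigma-\Sigma\|=\mathscr O_p(k/\sqrt n)=\mathscr O_p(\tau)$. Lemma 5.1 and the inequality $(x+x')^2\leqslant2x^2+2x'^2$ give $\Lambda\preceq2\Sigma$, $\widehat\Sigma\preceq2A$ and $A\preceq2\widehat\Sigma$, each up to a term $\mathscr O_p(\tau)I$. So, for some nonnegative $\sigma=\mathscr O_p(\tau)$,
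$$\Lambda\preceq4A+\sigma I,\qquad A\preceq2\Sigma+\sigma I. \tag{5.5}$$

We next bound $\alpha_{k+1}$ from above. Given $O$, the two terms of $U=BX+(P-Q_0)X$ are uncorrelated. For each $v$, the variable $\langle v,BX\rangle$ is the orthogonal projection of $\langle v,X\rangle$ onto the span of the first $k$ scores. Hence $\Sigma\preceq\Gamma+C\tau I$, and (5.5) gives $\alpha_{k+1}=\mathscr O_p(\tau)$.

To bound $\alpha_k$ from below, choose a fixed interval $O_0$ with $\pi_0=\mathbb P(O^{[X]}\supseteq O_0)>0$. One exists among the intervals with rational endpoints. If $P_0$ is multiplication by $\mathbb 1_{O_0}$, then
$$P_0AP_0\succeq\frac1n\sum_i\mathbb 1\{O_i^{[X]}\supseteq O_0\}\,P_0X_i\otimes P_0X_i .$$
By (5.2), the right side is within $\mathscr O_p(n^{-1/2})=o_p(\tau)$ of $\pi_0\Gamma_{O_0}$. So $\alpha_k\geqslant c\tau$ with probability tending to one.

Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the span of the orthonormal vectors $(\langle X_i^\star,e_l\rangle/\sqrt{n\alpha_l})_{i\leqslant n}$, $l\leqslant k$. It acts on $n$-tuples of curves and is a contraction for $|\cdot|_n$. When $\alpha_k>0$, the operator $\Psi=\widehat\Theta_y-\Theta_n$ satisfies
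$$\Psi e_l=\frac1{n\alpha_l}\sum_i\langle X_i^\star,e_l\rangle(w_i+r_i)\quad(l\leqslant k),\qquad \Psi e_l=-\Theta_ne_l\quad(l>k).$$
By (5.5), the quantity to be bounded is
$$\operatorname{tr}(\Psi\Lambda\Psi^*)\leqslant\sum_l(4\alpha_l+\sigma)\|\Psi e_l\|^2\leqslant(4\alpha_{k+1}+\sigma)\|\Theta_n\|_{HS}^2+\Big(4+\frac\sigma{\alpha_k}\Big)|H(w+r)|_n^2 .$$
The two coefficients are $\mathscr O_p(\tau)$ and $\mathscr O_p(1)$.

Finally, $H$ is a function of $F_1,\dots,F_n$, so the cross terms in $|Hw|_n^2=n^{-1}\sum_{i,i'}H_{ii'}\langle w_i,w_{i'}\rangle$ have mean zero. Since $\sum_iH_{ii}^2\leqslant k$, the Cauchy-Schwarz inequality gives
$$\mathbb E|Hw|_n^2=\frac1n\mathbb E\sum_iH_{ii}\|w_i\|^2\leqslant\sqrt{k\,\mathbb E\|w_1\|^4/n}.$$
Markov's inequality and $|Hr|_n\leqslant|r|_n$ conclude. ∎

### 5.3 Proof of Theorem 3.1

Let $V_i$ be the analogue of $U_i$ for the response, and let $m_i=\mathbb E(V_i-\Theta U_i\mid F_i)$. Then $Y_i^\star=\Theta X_i^\star+w_i+r_i$, with
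$$w_i=V_i-\Theta U_i-m_i,\qquad r_i=m_i+(Y_i^\star-V_i)-\Theta(X_i^\star-U_i).$$
By the model and (B.3),
$$m_i=\mathbb E\big(\Theta(X_i-U_i-Z_i^{[X]})-(Y_i-V_i-Z_i^{[Y]})\,\big|\,F_i\big).$$
Applying (5.3) and Lemma 5.1 to both samples of curves, we get $|r|_n^2=\mathscr O_p(k^{1-a}+j^{1-b})$ and $\mathbb E\|w_1\|^4\leqslant C(k+j)^2$. By (5.1) and its analogue for $q$,
$$(k+j)\sqrt{k/n}\leqslant2(k^2+j^2)/\sqrt n\leqslant C(k^{-a}+j^{-b}).$$
Lemma 5.2 now gives the theorem. Corollary 3.2 follows by comparing exponents. ∎

### 5.4 Proof of Proposition 4.1

We take $\mathscr T=\mathscr S=[0,1]$ and write $W$ for a standard Brownian motion. The moment assumptions will be immediate, since every curve is Gaussian up to a bounded independent factor.

**The spectral assumptions.** Let $\chi(s)=s$ or $\chi(s)=\min(s,1-s)$. We check that $W\circ\chi$ satisfies (A.4) with exponent 2 on each subinterval $O$.

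The map $\chi$ sends Lebesgue measure on $O$ to a measure $\nu(x)\,dx$ on an interval $[u,v]$, where $\nu$ takes values in $\{1,2\}$ and has at most one jump. The extrapolated eigenfunctions with eigenvalue $\omega^{-2}$ are the functions $f\circ\chi$ with
$$f(x)=\omega^2\int_u^v\min(x,x')f(x')\nu(x')\,dx' .$$
Equivalently, $f$ is $C^1$, is proportional to $x$ on $[0,u]$, is constant after $v$, and solves $f''=-\omega^2\nu f$ on $[u,v]$, with $f(0)=f'(v)=0$.

On $[u,v]$ use the Prüfer variables $f=\varrho\sin\varphi$ and $f'=\omega\sqrt\nu\,\varrho\cos\varphi$. Initially $\varphi(u)=\arctan(\omega u\sqrt{\nu(u)})$. Away from the jump, $\varrho$ is constant and $\varphi'=\omega\sqrt\nu$. At the jump, $\tan\varphi$ is multiplied by $2^{\pm1/2}$. This transforms $\varphi$ by a fixed map with slope in $[1/2,2]$, and multiplies $\varrho$ by a factor in $[1/2,2]$.

As a function of $\omega$, the phase $\varphi(v)$ therefore vanishes at zero and has derivative between two positive constants. The eigenvalues are given by $\varphi(v)=(l-\frac12)\pi$. They are thus simple, with $\omega_l\asymp l$ and $\omega_{l+1}-\omega_l\asymp1$. Since $\int_u^v\sin^2\varphi\to(v-u)/2$, the normalization $\int f^2\nu=1$ bounds $\varrho$, and hence $\sup|f|$, uniformly in $l$. This proves (A.4).

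**Part (i).** Let $X=SW$ with $S=c\,e^{-1/t}$, where $t$ is uniform on $(0,1)$ and independent of $W$, and $c$ is chosen so that $\mathbb ES^2=1$. Let $\Theta=0$ and let $Y=\epsilon$ be an independent Brownian motion. Then
$$\mathbb E(R_n\mid X_1,\dots,X_n)=\frac1{2n}\sum_{l\leqslant k}\frac{\langle\Gamma e_l,e_l\rangle}{\alpha_l}\geqslant\frac{\kappa}{2n\max_i\|W_i\|^2\,\max_iS_i^2},$$
where $\kappa>0$ is the minimum of $\langle\Gamma e,e\rangle$ over unit vectors $e$ in the span of $W_1,\dots,W_n$. The $S_i$ are independent of the $W_i$, and
$$\mathbb E(\max_iS_i)^{-2}=c^{-2}\int_0^1e^{2/t}\,nt^{n-1}dt=\infty .$$
Hence $\mathbb ER_n=\infty$.

**A common construction for (ii)-(iv).** Let $Y=W\circ\chi$. Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, jointly Gaussian with $Y$, such that the functions $f_m=\mathbb E(\gamma_mY)$ satisfy $\sum_mm^2\|f_m\|^2<\infty$. With $(\lambda_m,\phi_m)$ the Brownian eigenpairs on $[0,1]$, set
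$$X=\sum_m\sqrt{\lambda_m}\,\gamma_m\phi_m,\qquad \Theta\phi_m=f_m/\sqrt{\lambda_m}.$$
Then $X$ is a Brownian motion, $\Theta$ is Hilbert-Schmidt, and $\epsilon=Y-\sum_m\gamma_mf_m$ is independent of $X$. The covariates are complete, so $R_n=\|\widehat\Theta^\star-\Theta\|_\Gamma^2$, where $\|\Psi\|_\Gamma=\|\Psi\Gamma^{1/2}\|_{HS}$.

Let $\delta_i$ be independent Bernoulli$(1/2)$ variables, independent of the curves. We observe $Y_i$ on $[0,1]$ if $\delta_i=1$ and on $O=[0,1/2]$ otherwise. Put $M=(1/2,1]$. The eigenpairs of $Y$ on $O$ are
$$\mu_l=((2l-1)\pi)^{-2},\qquad \psi_l(s)=2(-1)^{l-1}\sin((2l-1)\pi s)\,\mathbb 1_O(s).$$
The variables $g_l=\langle Y,\psi_l\rangle/\sqrt{\mu_l}$ are independent standard normal, and $\mathbb E(g_lY)=\sqrt{\mu_l}\,\widetilde\psi_l$.

**Parts (ii) and (iii).** Take $\chi(s)=s$, so that $\widetilde\psi_l=2$ on $M$, and take any estimators satisfying (B.2). Define
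$$Lf=\mathbb 1_M\Big(f-\sum_{l\leqslant j}\langle f,\psi_l\rangle\widetilde\psi_l\Big).$$
Then $\|L\|\leqslant C\sqrt j$ and $V_i=Y_i-(1-\delta_i)LY_i$. Apply Lemma 5.2 with $\Theta_n=\Theta-L\Theta/2$, $w_i=V_i-\Theta_nX_i$ and $r_i=Y_i^\star-V_i$. Since $\zeta_1<\eta_1$ gives $j=o(k)$,
$$\|\widehat\Theta^\star-\Theta_n\|_\Gamma^2=\mathscr O_p\big(jk^{-2}+j\sqrt{k/n}+j^{-2}\big)=o_p(1/j).$$
By the triangle inequality,
$$R_n^{1/2}=\frac12\Big(\sum_m\|Lf_m\|^2\Big)^{1/2}+o_p(j^{-1/2}). \tag{5.6}$$

For (ii), take $\gamma_m=2^{-m/2}\sum_{2^m\leqslant l<2^{m+1}}g_l$. Then $\|f_m\|^2\leqslant C2^{-m}$, and on $M$ the function $f_m$ is a constant of exact order $2^{-m/2}$. The error $Z^{[Y]}=(1-\delta)(Y-Y(1/2))\mathbb 1_M$ is centered and independent of $X$, so (B.3) holds. For the first $m$ with $2^m>j$, we have $Lf_m=\mathbb 1_Mf_m$, so $\|Lf_m\|^2\geqslant c/j$. As $j\asymp n^{\zeta_1/4}$, (5.6) proves (ii).

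For (iii), take $\gamma_1=\sqrt2\,(Y(1)-Y(1/2))$ and the other $\gamma_m$ independent of $Y$. Then $Lf_1=f_1=\sqrt2\,(s-1/2)_+$ has squared norm $1/12$, and the other $f_m$ vanish. So (5.6) gives $R_n\to1/48$.

**Part (iv).** Take $\chi(s)=\min(s,1-s)$. Then $\widetilde\psi_l=\psi_l\circ\chi$ and $Z^{[Y]}=0$. Let $\gamma_m=g_m/m+\sqrt{1-m^{-2}}\,g_m'$, where the $g_m'$ are further independent standard normal variables. Then $f_m=\sqrt{\mu_m}\,\widetilde\psi_m/m$ and $\|f_m\|^2\asymp m^{-4}$.

Whatever estimators are used, the reconstructed pieces of the responses lie in a common subspace of $\mathbb L^2(M)$ of dimension at most $j+1$. The extra dimension allows for alignment at the endpoint. Let $\Pi$ project onto the orthogonal complement of this subspace in $\mathbb L^2(M)$. Then $\Pi Y_i^\star=\Pi(\delta_iY_i)$, so $\Pi\widehat\Theta^\star=\Pi\widehat\Theta_{\delta Y}$.

Since $\mathbb E(\delta Y\mid X)=\Theta X/2$, Lemma 5.2 gives $\|\widehat\Theta_{\delta Y}-\Theta/2\|_\Gamma=\mathscr O_p(1/k)$. Therefore
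$$R_n^{1/2}\geqslant\|\Pi(\widehat\Theta^\star-\Theta)\|_\Gamma\geqslant\frac12\Big(\sum_m\|\Pi f_m\|^2\Big)^{1/2}-\mathscr O_p(1/k).$$
The functions $\mathbb 1_M\widetilde\psi_m$ are orthonormal, so $\sum_{m\leqslant3j}\|\Pi\widetilde\psi_m\|^2\geqslant3j-(j+1)\geqslant j$. Hence $\sum_m\|\Pi f_m\|^2\geqslant cj^{-3}$. If $\zeta_1<\eta_1/6$, then $j^{-3}\asymp n^{-3\zeta_1/4}$ is of larger order than both $k^{-2}$ and $v_n\asymp n^{-\eta_1/8}$. This proves (iv). ∎
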